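# When Is One Random Slice Enough? Sharp Validity and Stability for Sliced Stein Discrepancy

Claude

*Autonomous unpublished manuscript*

## Abstract

The sliced kernelized Stein discrepancy (SKSD) compares a distribution with a target along two directions. Gong, Zhang, Li and Hernández-Lobato stated that one random pair of directions almost surely gives a valid discrepancy if the kernel is analytic and both densities have bounded scores. We correct and strengthen this statement in two steps. First, we show that it fails for Student-t targets, and we identify the sharp drift condition on the target under which it holds. Under this condition, which covers positive, continuously differentiable log-concave densities and Gaussian mixtures, the kernel need not be analytic, the score may be unbounded, and the alternative may be any probability measure that integrates the score. Second, we prove that one random slice bounds the Wasserstein distance with high probability, and that the rate is optimal for every polynomially growing drift profile that guarantees validity. For a Gaussian target and alternatives with bounded third moment, a discrepancy $\varepsilon$ certifies a distance of order $\sqrt{\log(1/\delta)/\log(1/\varepsilon)}$ with probability $1-\delta$. Both logarithms are necessary.

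## 1 Introduction

Kernelized Stein discrepancy (KSD) measures how far a distribution is from a target known only through its score. This makes it a standard tool for goodness-of-fit (GOF) testing and for assessing samplers (Liu et al., 2016; Chwialkowski et al., 2016; Gorham & Mackey, 2017). Its sliced variant, SKSD, projects the score onto a direction $r$ and the kernel input onto a direction $g$ (Gong et al., 2021a). Validity was first established by integrating or optimizing over these directions. Theorem 1 of Gong et al. (2021b) asserts that a single random pair $(r,g)$ already suffices.

That theorem leaves two problems. The first is its scope. Its bounded-score assumption excludes Gaussian targets, and, as we show, it admits heavy-tailed targets for which the conclusion is false. The second is that validity only makes the discrepancy nonzero. It does not say what a small value certifies.

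We resolve both problems:

- We give a **sharp condition for validity** of one random slice. It restricts the tails of the target only, and it needs no analytic kernel and no density for the alternative (Theorem 1).
- We prove a **high-probability lower bound** on one random slice in terms of the Wasserstein distance. It is uniform over alternatives with a bounded moment of fixed order, and it yields convergence control (Theorem 2).
- We construct **matching examples** for the rate and for the dependence on the failure probability (Theorem 3).

**Road map:** Section 2 recalls SKSD and introduces the tail quantity that governs our results. Section 3 treats validity, Section 4 treats stability, and Section 5 discusses earlier work. The assumptions are listed in Appendix A and the proofs are in Appendices B–D.

## 2 Background

Let $D\ge2$ and $\langle x\rangle=(1+|x|^2)^{1/2}$. The target $P$ has a positive $C^1$ density $p$ on $\mathbb R^D$, with score $s=\nabla\log p$. An *alternative* is any Borel probability measure $Q$ with $\mathbb E_Q|s|<\infty$. We write $\sigma$ for the uniform law on $\mathbb S^{D-1}$ and $W_1$ for the 1-Wasserstein distance.

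### 2.1 Sliced kernelized Stein discrepancy

We consider real kernels $\mathsf k(y,z)=\phi(y-z)$ with $\phi\in C^2(\mathbb R)$. By Bochner's theorem, $\phi(y)=\int e^{ity}\Lambda(dt)$ for a measure $\Lambda$ with $\int(1+t^2)\,d\Lambda<\infty$. The discrepancy, called SKSD-rg by Gong et al. (2021b), is

$$
SK_{r,g}(Q)=\Big\|\mathbb E_Q\big[(r\cdot s(x))\,\mathsf k(g\cdot x,\cdot)+(r\cdot g)\,\partial_1\mathsf k(g\cdot x,\cdot)\big]\Big\|^2_{\mathcal H_{\mathsf k}} .
$$

Expanding the square and using Fubini's theorem gives

$$
SK_{r,g}(Q)=\int|r\cdot\Psi_Q(tg)|^2\,\Lambda(dt),\qquad \Psi_Q(\omega)=\mathbb E_Q\big[(s(x)+i\omega)e^{i\omega\cdot x}\big]. \tag{1}
$$

A slice therefore observes the vector field $\Psi_Q$ on one line through the origin.

### 2.2 Drift radii

**Definition 1 (Drift radii).** Numbers $1\le a_1\le a_2\le\cdots$ are *drift radii* for $p$ if

$$
-x\cdot s(x)\ge j\qquad\text{whenever }|x|\ge a_j .
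$$

We write $A_n=\sum_{j\le n}1/a_j$ for $n\le\infty$.

Drift radii exist exactly when $-x\cdot s(x)\to\infty$ as $|x|\to\infty$. They can be read from the score without knowing the normalizing constant.

*Table 1. Drift radii of common targets, up to constants.*

| Target | $a_j$ | $A_n$ |
|---|---|---|
| Gaussian, finite Gaussian mixture, Gaussian–Bernoulli RBM | $\sqrt j$ | $\sqrt n$ |
| $p\propto e^{-\langle x\rangle^\alpha}$, $\alpha>1$ | $j^{1/\alpha}$ | $n^{1-1/\alpha}$ |
| Any log-concave $p$ | $j$ | $\log n$ |
| $p\propto e^{-\langle x\rangle^\alpha}$, $0<\alpha<1$ | $j^{1/\alpha}$ | bounded |

## 3 Sharp conditions for a valid random slice

### 3.1 Is an analytic kernel sufficient for validity?

It is not. For $\tau\in(0,1)$, let

$$
\mathcal G_\tau=\{g\in\mathbb S^{D-1}:1-g_1^2\ge\tau^2\},
$$

and note that $\sigma(\mathcal G_\tau)\to1$ as $\tau\to0$.

**Proposition 1 (Failure for Student-t targets).** *Let $p\propto\langle x\rangle^{-\nu-D}$ with $\nu>0$. For every $\tau\in(0,1)$ there is a smooth density $q\ne p$, with $p/2\le q\le3p/2$ and bounded score, such that $SK_{r,g}(Q)=0$ for every kernel, every $r$, and every $g$ with $g/|g|\in\mathcal G_\tau$.*

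With the RBF kernel, this pair satisfies Assumptions 1–6 of Gong et al. (2021b). Their Theorem 1 thus needs a further hypothesis, and no fixed number of random slices repairs it. The gap is in their Proposition 3, where a power series in $g$ is exchanged with an expectation. Its coefficient of order $k$ can grow like $|x-x'|^k$, and the assumptions do not control these moments.

### 3.2 Which targets need only one slice?

The right hypothesis concerns the drift of the target. Once it is imposed, analyticity can be dropped.

**Theorem 1 (Sharp condition for valid slices).** *Let $1\le a_1\le a_2\le\cdots$.*

*(a) Suppose $A_\infty=\infty$. Let $p$ have drift radii $(a_j)$, and let Assumptions 1 (score growth) and 2 (richness of kernel) hold. Then $SK_{r,g}(P)=0$ for all $(r,g)$, and for every alternative $Q\ne P$,*

$$
SK_{r,g}(Q)>0\quad\text{for almost every }(r,g).
$$

*This holds both for Lebesgue measure on $\mathbb R^D\times\mathbb R^D$ and for $\sigma\otimes\sigma$.*

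*(b) Suppose $A_\infty<\infty$. Then there is a smooth target with drift radii $(a_j)$ and bounded score for which the conclusion of Proposition 1 holds.*

The difficulty in (a) is that $Q$ need not have moments, so $\Psi_Q$ need not be differentiable. Moreover, for a non-Gaussian target, a vanishing slice does not directly equate any marginal of $Q$ with a marginal of $P$.

Our approach is to differentiate the sliced Stein identity *with respect to the slice*. For a bounded test function with rapidly decaying derivative, the resulting expectation is always a Sobolev function of $g$. Its divergence contains the factor $x\cdot s(x)$, which is negative far from the origin. This sign forces any undetected $Q$ to have light tails, and a quasi-analytic continuation then gives $Q=P$.

**Remark (Heavier tails).** Validity can be recovered for every target by changing the discrepancy. If the test functions $h(g\cdot x)$ are multiplied by $e^{-|x|^2}$, the field in (1) becomes $\mathbb E_Q[e^{-|x|^2}(s-2x+i\omega)e^{i\omega\cdot x}]$. This field is entire, so it vanishes on a set of positive measure only if it vanishes identically. The proof of Lemma 1 then gives $Q=P$. Our theorems concern the unweighted discrepancy.

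## 4 Stability of a random slice

From now on, $r$ and $g$ are independent with law $\sigma$, and $Q$ does not depend on them. Let $\lambda(T)$ be the largest number such that $\Lambda(dt)\ge\lambda(T)\,dt$ on $[-T,T]$.

### 4.1 Lower-bounding the discrepancy

**Theorem 2 (One slice controls the Wasserstein distance).** *Let $p$ satisfy Assumption 3 (score regularity) with exponent $m$, and let it have drift radii with $A_\infty=\infty$. There are constants $C$ and $n_0$, depending only on $p$, $m$ and $(a_j)$, with the following property. Let $n\ge n_0$, $0<\delta\le1/2$, $\lambda(A_n)>0$ and $M=\mathbb E_Q\langle x\rangle^{m+2}<\infty$. Then*

$$
W_1(Q,P)>\frac C{A_n}\quad\Longrightarrow\quad
\Pr\left[SK_{r,g}(Q)\le\lambda(A_n)\Big(\frac{\delta^n}{M}\Big)^{C}\right]\le\delta .
$$

The kernel factor can be absorbed whenever

$$
\lambda(A_n)\ge e^{-C'n}\quad\text{for all }n. \tag{2}
$$

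Since $A_n\le n$, condition (2) always holds for IMQ kernels and $C^2$ Matérn kernels. For the RBF kernel it holds when $A_n=O(\sqrt n)$, which is automatic if the score grows at most linearly.

Under (2), apply Theorem 2 at the least $n\ge n_0$ for which its premise holds. After enlarging $C$, we find that with probability at least $1-\delta$,

$$
W_1(Q,P)\le\frac C{A_{\hat n}}\quad\text{if}\quad \hat n:=\left\lfloor\frac{\log\big(M^{-C}/SK_{r,g}(Q)\big)}{C\log(1/\delta)}\right\rfloor\ge n_0 . \tag{3}
$$

Suppose $M$ is bounded and the discrepancy equals $\varepsilon$. For the Gaussian, mixture and RBM targets of Table 1, the bound (3) has order $\sqrt{\log(1/\delta)/\log(1/\varepsilon)}$. For fixed $\delta$, it has order $1/\log\log(1/\varepsilon)$ for every log-concave target satisfying Assumption 3.

**Corollary 2.1 (Convergence control).** *In the setting of Theorem 2, suppose $\lambda(T)>0$ for all $T$.*

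*(a) If $\sup_l\mathbb E_{Q_l}\langle x\rangle^{m+2}<\infty$ and $W_1(Q_l,P)\not\to0$, then almost surely $SK_{r,g}(Q_l)\not\to0$. The same pair $(r,g)$ is used for all $l$.*

*(b) Replace the kernel by $\phi(y-z)+(yz)^\ell$, where $\ell\ge m+3$ is odd, and consider alternatives with a finite moment of order $m+\ell$. Then Theorem 2 holds with the threshold $\min\{1,\lambda(A_n)\}\delta^{Cn}$, where $C$ may depend on $\ell$, and (a) holds without a uniform moment bound.*

For the unmodified kernel, a negative power of $M$ is unavoidable. Take the RBF kernel, the target $p\propto e^{-\langle x\rangle}$, and $Q=\mathcal N(0,v^2I)$. With $f(x)=r\cdot(s(x)+x/v^2)$, we have $SK_{r,g}(Q)=\mathbb E[f(x)\phi(g\cdot(x-x'))f(x')]$. By Cauchy–Schwarz this is $O(v^{-1/2})$ for every slice, although $W_1(Q,P)\to\infty$ as $v\to\infty$.

### 4.2 Can the bound be improved?

Assumption 3 forces $a_j\ge cj^{1/(m+1)}$. Part (a) of the next theorem therefore covers every sequence of radii to which Theorem 2 applies.

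**Theorem 3 (Optimality).** *Fix any kernel as in Section 2.1.*

*(a) Let $1\le a_1\le a_2\le\cdots$ satisfy $a_j\ge cj^\beta$ for some $c,\beta>0$. There is a smooth target with these drift radii that satisfies Assumption 3 and has the following property. For every $\tau\in(0,1)$ and $n\ge D$, some smooth density $q_n$ with $p/2\le q_n\le3p/2$ satisfies*

$$
W_1(Q_n,P)\ge\frac{c_\tau}{A_n},\qquad SK_{r,g}(Q_n)\le C\,16^{-n}\quad\text{for all }r\in\mathbb S^{D-1},\ g\in\mathcal G_\tau .
$$

*(b) Let $P=\mathcal N(0,I)$. There are alternatives $Q_n$, $n\ge3$, with uniformly bounded fourth moments, such that*

$$
W_1(Q_n,P)\ge\frac c{\sqrt n},\qquad\Pr\big[SK_{r,g}(Q_n)\le(C\delta)^{2n}\big]>\delta\quad\text{for all }0<\delta\le\tfrac14 .
$$

We have $A_{kn}\le kA_n$ for every positive integer $k$. Hence, under (2), part (a) shows that $C/A_n$ in Theorem 2 cannot be replaced by $o(1/A_n)$. Part (b) shows that $\delta^{Cn}$ cannot be replaced by $\delta^{o(n)}$.

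These examples also give a quantitative reason to search for good slices, as Gong et al. (2021b) propose. A random slice is valid, but its worst-case signal can be exponentially small.

## 5 Related Work

**Stein discrepancies:** The closest result is Theorem 1 of Gong et al. (2021b). It uses the null zero sets of analytic functions, as does the finite-feature test of Jitkrittum et al. (2017). For unsliced KSD, Gorham & Mackey (2017) obtained convergence control from dissipativity, and Barp et al. (2022) gave general separation conditions. Liu et al. (2026) survey this theory. Huggins & Mackey (2018) studied random features with tilted kernels. The weight in our remark is such a tilt, and the polynomial term in Corollary 2.1(b) follows an idea of Kanagawa et al. (2022). These guarantees for unsliced discrepancies use test functions of all $D$ coordinates.

**Random projections:** Cuesta-Albertos et al. (2007) proved that a law satisfying Carleman's condition is determined by its marginals along a set of directions of positive measure. Counterexamples without that condition go back to Bélisle et al. (1997), and Cholaquidis & Hernández-Banadik (2026) proved a sequential version. Theorem 1 is a Stein counterpart of this theory, and its last step is the same moment argument.

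For laws on a fixed ball, Cholaquidis (2026) obtained the sharp stability rate $1/\log(1/\varepsilon)$ from marginals. That proof uses the Remez inequality and band-limited smoothing, which we also use. In our setting the marginals are not observed, the supports are unbounded, and the tail bounds on $Q$ must be derived from the slices.

**Quasi-analytic functions:** Lemma 4 is Bang's (1953) argument, as presented by Nazarov et al. (2004). Koehler & Wu (2025) used quantitative Denjoy–Carleman bounds for polynomial approximation. Our examples adapt Ingham's (1934) products of sinc functions. Lemma 2 is a Lyapunov argument of the kind used by Bakry et al. (2008).

## 6 Conclusion

The sum $A_n=\sum_{j\le n}1/a_j$ governs the behaviour of one random slice. Its divergence is the exact drift condition that guarantees validity, and its reciprocal is the optimal Wasserstein resolution at discrepancy $e^{-n}$.

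These sharpness statements concern the class of targets with given drift radii, and an individual target may behave better. We have not tracked the dependence of the constants on $D$. For the RBF kernel, the upper and lower bounds are only shown to match when $A_n=O(\sqrt n)$.

## A Assumptions and Definitions

**Assumption 1 (Score growth).** There are $L$ and an integer $m\ge0$ such that $|s(x)|\le L\langle x\rangle^m(1+|x\cdot s(x)|)$.

This holds for every score of polynomial growth. It also holds for every log-concave $p=e^{-V}$, since convexity gives $|\nabla V(x)|\le x\cdot\nabla V(x)+\max_{|z|=1}V(z)-\min V$.

**Assumption 2 (Richness of kernel).** The support of $\Lambda$ is $\mathbb R$.

Every translation-invariant $c_0$-universal kernel has this property (Sriperumbudur et al., 2011).

**Assumption 3 (Score regularity).** The density $p$ is $C^2$, and $|s(x)|+\|\nabla s(x)\|\le L\langle x\rangle^m$ for some $L$ and integer $m\ge0$.

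**Notation.** The positive constants $c,C$ may change from line to line. We write $\hat f(\omega)=\int e^{i\omega\cdot x}f(x)\,dx$ and call the support of $\hat f$ the *spectrum* of $f$. For a target with drift radii, put

$$
u(x)=-x\cdot s(x)-D,\qquad b_k=a_{2k+2D+1}\quad(k\ge0).
$$

The function $u$ is bounded below. Treating $|x|\ge b_k$ and $|x|<b_k$ separately gives

$$
u-k\ \ge\ \tfrac12(1+|x\cdot s|)-C(k+1)\mathbf 1_{\{|x|<b_k\}} . \tag{4}
$$

For a finite measure $Q$ with enough moments, define

$$
\Pi_k(g)=\mathbb E_Q\big[s(x)(g\cdot x)^k+k\,g\,(g\cdot x)^{k-1}\big]=i^{-k}\frac{d^k}{dt^k}\Psi_Q(tg)\Big|_{t=0}. \tag{5}
$$

This is a vector of homogeneous polynomials of degree $k$ in $g$. For even $k$, the numbers $c_k=\int g_1^k\,d\sigma$ satisfy $c_k\ge D^{-k/2}$ and $(k+1)c_k=(k+D)c_{k+2}$. Hence

$$
\int g\cdot\Pi_{k+1}(g)\,\sigma(dg)=-c_{k+2}\,\mathbb E_Q\big[(u-k)|x|^k\big]\qquad(k\text{ even}). \tag{6}
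$$

**Classical results.** We use the following three facts.

- **(F1)** The weak gradient of a $W^{1,1}_{\rm loc}$ function vanishes almost everywhere on the zero set of that function (Gilbarg & Trudinger, 1983, Lemma 7.7).
- **(F2)** Let $(m_k)$ be positive and log-convex, with $\sum m_k^{-1/k}=\infty$. If $|f^{(k)}|\le C^{k+1}m_k$ on an interval for all $k$, and all $f^{(k)}$ vanish at one point, then $f=0$ on that interval (Denjoy–Carleman; Hörmander, 1983, Theorem 1.3.8).
- **(F3)** If $f$ is a real homogeneous polynomial of degree $k$ and $\sigma(E)>0$, then $\sup_{\mathbb S^{D-1}}|f|\le(4D/\sigma(E))^k\sup_E|f|$. This is the Remez inequality of Brudnyi & Ganzburg (1973), applied to the cone over $E$. See also Cholaquidis (2026, Lemma 3.2).

## B Theory related to validity

**Lemma 1 (Identification).** *For an alternative $Q$, we have $\Psi_Q\equiv0$ if and only if $Q=P$.*

*Proof.* If $Q=P$, then $\nabla p\in L^1$ and $\widehat{\nabla p}=-i\omega\hat p$, so $\Psi_Q\equiv0$.

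Conversely, suppose $\Psi_Q\equiv0$. Fourier inversion gives $\mathbb E_Q[sf+\nabla f]=0$ for Schwartz $f$, and mollification extends this to $f\in C_c^1$. Taking $f=\varphi/p$ gives $\int\nabla\varphi\,p^{-1}dQ=0$ for all $\varphi\in C_c^\infty$. Thus $p^{-1}Q$ is a multiple of Lebesgue measure, and $Q=P$. ∎

**Lemma 2 (Consequences of the drift).** *If $p$ has drift radii, then $\mathbb E_P[\langle x\rangle^k(1+|x\cdot s|)]<\infty$ for all $k$. Moreover, for every $w\in C^1$ there is a number $\bar w$ such that*

$$
\int\langle x\rangle|w-\bar w|\,p\le C\int\langle x\rangle^2|\nabla w|\,p .
$$

*Proof.* The field $v=x\langle x\rangle^k$ satisfies $-\operatorname{div}(pv)\ge p\langle x\rangle^k(u-k)$. Multiply by $f\chi$ and integrate by parts, where $f\ge0$ is locally Lipschitz and $\chi$ is a radially nonincreasing cutoff. The term containing $v\cdot\nabla\chi$ is nonpositive. Using (4) and letting $\chi\uparrow1$, we get

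$$
\int f\langle x\rangle^k(1+|x\cdot s|)\,p\le2\int\langle x\rangle^{k+1}|\nabla f|\,p+C_k\int_{|x|<b_k}f\,p .
$$

The first claim is the case $f=1$. For the second, take $k=1$ and $f=|w-\bar w|$, where $\bar w$ is the Lebesgue average of $w$ on $\{|x|<b_1\}$. On this ball $p$ is bounded above and away from zero, so the $L^1$ Poincaré inequality controls the last term. ∎

### B.1 Proof of Theorem 1(a)

Lemma 2 and Assumption 1 give $\mathbb E_P|s|<\infty$, so $SK_{r,g}(P)=0$ by Lemma 1.

By (1), continuity and Assumption 2, $SK_{r,g}(Q)=0$ exactly when $r\cdot\Psi_Q(tg)=0$ for all $t$. This condition is invariant under nonzero rescaling of $r$ and $g$, so it suffices to treat Lebesgue measure. Suppose it holds on a set of positive measure. For fixed $g$ it defines a linear subspace of vectors $r$. By Fubini's theorem, the set

$$
E=\{g\in\mathbb R^D:\Psi_Q(tg)=0\text{ for all }t\}
$$

therefore has positive measure. We show that $Q=P$.

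**Step 1: differentiating in the slice.** Let $h$ be a Schwartz function on $\mathbb R$, let $H(y)=\int_{-\infty}^yh$, and put

$$
\Phi(g)=\mathbb E_Q[s(x)H(g\cdot x)+g\,h(g\cdot x)].
$$

Then $\Phi=0$ on $E$. Indeed, the corresponding identity for the test function $H(y)\chi(y/l)$, with $\chi$ a smooth cutoff, follows from Fourier inversion. Dominated convergence lets $l\to\infty$.

The derivative in $g_j$ of the $i$th component of the integrand is

$$
s_ix_j\,h(g\cdot x)+\mathbf 1_{\{i=j\}}h(g\cdot x)+g_ix_j\,h'(g\cdot x).
$$

Integrating first in the direction of $x$ shows that, uniformly in $x$,

$$
\int_{|g|\le R}|x|\,|h(g\cdot x)|\,dg\le C_R\|h\|_{L^1}.
$$

The same holds for $h'$. Since $\mathbb E_Q|s|<\infty$, the derivative is integrable for $Q(dx)\,dg$ on $\mathbb R^D\times\{|g|\le R\}$. By Fubini's theorem, $\Phi\in W^{1,1}_{\rm loc}$, and its weak derivative is obtained by differentiating under the expectation.

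By (F1), $\operatorname{div}\Phi=0$ almost everywhere on $E$. Writing $y=g\cdot x$, this says

$$
\mathbb E_Q[u(x)h(y)]=\mathbb E_Q[y\,h'(y)]\qquad\text{for a.e. }g\in E, \tag{7}
$$

with both integrands integrable.

**Step 2: moments of $Q$.** For almost every $g\in E$, identity (7) holds simultaneously for all $h(y)=y^ke^{-y^2/l}$ with $k\ge0$ even and $l\in\mathbb N$. These functions satisfy $yh'\le kh$, so $\mathbb E_Q[(u-k)h(y)]\le0$. By (4) and monotone convergence in $l$,

$$
\mathbb E_Q\big[(1+|x\cdot s|)(g\cdot x)^k\big]\le C(k+1)(|g|b_k)^k .
$$

The set of such $g$ has positive measure, so it contains a basis of $\mathbb R^D$. Consequently $\mathbb E_Q[(1+|x\cdot s|)\langle x\rangle^k]\le C^{k+1}b_k^k$ for even $k$, where $C$ may now depend on $Q$. By Assumption 1, for every $k$,

$$
m_k:=\mathbb E_Q\big[(1+|s|)\langle x\rangle^k\big]\le C^{k+1}b_{k+m+1}^{\,k+m+1}.
$$

Since $(a_j)$ is monotone and $A_\infty=\infty$, the series $\sum_k1/b_{k+m+1}$ diverges. The terms with $b_{k+m+1}>2^k$ have a finite sum. For all other $k\ge1$ we have $m_k^{-1/k}\ge c/b_{k+m+1}$. Hence $\sum m_k^{-1/k}=\infty$. The sequence $(m_k)$ is log-convex by Cauchy–Schwarz.

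**Step 3: continuation.** The polynomials $\Pi_k$ in (5) are now well defined. They vanish on $E$, so they vanish identically. Thus, for every unit $g$, all derivatives of $f(t)=\Psi_Q(tg)$ vanish at $0$. Also $|f^{(k)}(t)|\le(1+|t|+k)m_k$. By (F2), $f\equiv0$. Therefore $\Psi_Q\equiv0$, and Lemma 1 gives $Q=P$. ∎

## C Theory related to stability

In this appendix, constants depend only on $p$, $m$ and $(a_j)$. We write $\Psi=\Psi_Q$. The first lemma is a quantitative substitute for (F1).

**Lemma 3 (From slices to lines).** *Let $A\ge1$, $\lambda(A)>0$ and $0<\eta\le1$. Suppose $\Pr[SK_{r,g}(Q)\le\lambda(A)\eta]>\delta$. Then there is $E\subset\mathbb S^{D-1}$ with $\sigma(E)\ge\delta/4$ such that*

$$
|\Psi(tg)|+|\operatorname{div}\Psi(tg)|\le(MA/\delta)^C\eta^c\qquad(g\in E,\ |t|\le A).
$$

*Proof.* On $\{|\omega|\le2A\}$, the field $\Psi$ and its first two derivatives are bounded by $L_1=CMA$. If a function $f$ on $[-A,A]$ is $L_1$-Lipschitz and bounded by $L_1$, then $|f|\ge\frac12\sup|f|$ on an interval of length $\sup|f|/(2L_1)$. Therefore

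$$
\sup|f|^{D+2}\le CL_1^D\int_{-A}^A|f(t)|^2|t|^{D-1}dt . \tag{8}
$$

Let $E_0$ be the set of $g$ for which the event in the hypothesis has conditional probability greater than $\delta/2$. Then $\sigma(E_0)\ge\delta/2$.

Fix $g\in E_0$. The quadratic form $r\mapsto\int_{-A}^A|r\cdot\Psi(tg)|^2dt$ has trace $I_g=\int_{-A}^A|\Psi(tg)|^2dt$. It is at least $I_g(r\cdot v)^2/D$, where $v$ is its top unit eigenvector. By (1), it is at most $\eta$ with probability greater than $\delta/2$. Since $\Pr[|r\cdot v|\le z]\le Cz$, we obtain $I_g\le C\eta/\delta^2$. By (8),

$$
|\Psi|\le\eta_1:=(MA/\delta)^C\eta^c\quad\text{on }U=\{tg:g\in E_0,\ |t|\le A\}.
$$

Let $f$ be the real or imaginary part of a component of $\Psi$, and let $\tilde f$ be $f$ clipped to $[-2\eta_1,2\eta_1]$. Choose a smooth $\chi$ with values in $[0,1]$ and $|\nabla\chi|\le2$, equal to $1$ for $|\omega|\le A$ and to $0$ for $|\omega|\ge2A$. Then

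$$
\int_U|\nabla f|^2\le\int\chi\,\nabla\tilde f\cdot\nabla f=-\int\tilde f\,\operatorname{div}(\chi\nabla f)\le C\eta_1L_1A^D .
$$

By polar coordinates and Markov's inequality, there is $E\subset E_0$ with $\sigma(E)\ge\delta/4$ on which

$$
\int_{-A}^A\|\nabla\Psi(tg)\|^2|t|^{D-1}dt\le C\eta_1L_1A^D/\delta .
$$

Applying (8) to $t\mapsto\nabla\Psi(tg)$ finishes the proof. ∎

**Lemma 4 (Propagation of smallness, after Bang).** *Let $0<d_1\le\dots\le d_K$. Suppose a vector-valued $f\in C^K([0,A])$ satisfies*

$$
|f^{(k)}|\le d_1\cdots d_k,\qquad|f^{(k)}(0)|\le e^{-K}d_1\cdots d_k\qquad(0\le k\le K).
$$

*Then, for each integer $0\le l\le K$, we have $|f(t)|\le e^{-l}$ whenever $0\le t\le\min\{A,\ e^{-1}\sum_{j=l+1}^K1/d_j\}$.*

*Proof.* Put $F(t)=\max_{k\le K}|f^{(k)}(t)|/(e^kd_1\cdots d_k)$, so that $F(0)\le e^{-K}$. Suppose $F(t)\le e^{-j}$ with $1\le j\le K$, and let $0\le v\le1/(ed_j)$ with $t+v\le A$. For $k<j$, Taylor's formula with remainder $f^{(j)}$ gives

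$$
|f^{(k)}(t+v)|\le e^{-j}\sum_{i=0}^{j-k}e^{k+i}d_1\cdots d_{k+i}\frac{v^i}{i!}\le e^{1-j}\,e^kd_1\cdots d_k .
$$

The terms of $F$ with $k\ge j$ never exceed $e^{-j}$. Hence $F(t+v)\le e^{1-j}$. Iterate from $j=K$ down to $j=l+1$. ∎

### C.1 Proof of Theorem 2

Write $A=A_n\le n$ and $\Xi=M\delta^{-n}\ge2^n$. Suppose that

$$
\Pr\big[SK_{r,g}(Q)\le\lambda(A)\Xi^{-C_*}\big]>\delta .
$$

We show that $W_1(Q,P)\le C/A$ if $C_*$ and $n_0$ are large enough. The other constants do not depend on $C_*$. Factors such as $M$, $n$ and $(C/\delta)^n$ are absorbed into $\Xi^C$.

Lemma 3 gives a set $E$ with $\sigma(E)\ge\delta/4$ such that

$$
|\Psi(tg)|+|\operatorname{div}\Psi(tg)|\le\epsilon:=\Xi^{C-cC_*}\le1\qquad(g\in E,\ |t|\le A). \tag{9}
$$

**Step 1: choice of scales.** Put $\rho=2n/A$ and $N=\#\{j\le n:a_j\le\rho\}$. Then

$$
N\ge A_N\ge A-n/\rho=A/2 .
$$

Since $\rho/a_j\le e^{\rho/a_j}$, we also have

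$$
\rho^k\le e^{2n}a_1\cdots a_k\qquad(k\le n). \tag{10}
$$

Define

$$
\gamma=\frac1{m+2},\qquad J=\lfloor N/3\rfloor,\qquad K=\lfloor\gamma J/3\rfloor,\qquad K'=K-m-2,\qquad R=\rho\,\epsilon^{-1/(2J)} .
$$

Because $A_n\to\infty$, we may assume that $2J+D+1\le N$ and $K'\ge\max\{3,cN\}$. In particular, $u\ge2J+1$ on $\{|x|\ge\rho\}$. Note also that $R\ge1$ and $J/R\le A$.

**Step 2: the tail of $Q$.** Let $\theta(y)=1-\sin y/y$. This function satisfies

$$
c\min\{1,y^2\}\le\theta(y)\le y^2,\qquad y\theta'(y)\le2\theta(y).
$$

The last inequality is equivalent to $3\sin y/y\le2+\cos y$. It holds because $y-3\sin y/(2+\cos y)$ has derivative $(1-\cos y)^2/(2+\cos y)^2\ge0$.

The function $\theta$ is the Fourier transform of a signed measure on $[-1,1]$ of total variation $2$. Hence $h(y)=\theta(y/R)^J$ is the transform of a measure on $[-A,A]$ of total variation at most $2^J$. With $y=g\cdot x$, we have

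$$
\operatorname{div}\Psi(tg)=i\,\mathbb E_Q[(-u+ity)e^{ity}].
$$

Integrate this identity against that measure. By (9) and $yh'\le2Jh$,

$$
\mathbb E_Q[(u-2J)h(y)]\le\mathbb E_Q[uh(y)-yh'(y)]\le2^J\epsilon\qquad(g\in E).
$$

Now $u-2J\ge1-(2J+C)\mathbf 1_{\{|x|<\rho\}}$, and $h(y)\le(\rho/R)^{2J}=\epsilon$ when $|x|<\rho$. Thus $\mathbb E_Qh(g\cdot x)\le C2^J\epsilon$ for $g\in E$.

For fixed $x$, the inequality $|g\cdot x|\ge c\delta|x|$ holds on a subset of $E$ of measure at least $\delta/8$. So $\int_Eh(g\cdot x)\,d\sigma\ge(\delta/8)(c\delta^2)^J$ when $|x|>R$. Averaging over $E$ gives $Q(|x|>R)\le\Xi^C\epsilon$. By Hölder's inequality,

$$
\mathbb E_Q\big[\langle x\rangle^{m+1}\mathbf 1_{\{|x|>R\}}\big]\le\Xi^C\epsilon^\gamma . \tag{11}
$$

Let $Q_0$ be the restriction of $Q$ to $\{|x|\le R\}$, without renormalization. For the rest of the proof, $\mathbb E_0$, $\Psi_0$ and $\Pi_k$ refer to $Q_0$.

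**Step 3: polynomial Stein identities in every direction.** Fix $g\in E$ and let $f(t)=\Psi_0(tg)$. On $[-A,A]$, we have $|f|\le\Xi^C\epsilon^\gamma$ by (9) and (11). The support of $Q_0$ gives $|f^{(J)}|\le\Xi^CR^J$ there.

Put $t_0=J\epsilon^{1/J}/R\le A$. Since $(Rt_0)^J/J!\le e^J\epsilon$, the Taylor polynomial of $f$ of degree $J-1$ is bounded by $\Xi^C\epsilon^\gamma$ on $[-t_0,t_0]$. A polynomial of degree less than $J$ that is bounded by $1$ on $[-1,1]$ has coefficients at most $C^J$, as its Chebyshev expansion shows. Hence, for $k\le K$,

$$
|\Pi_k(g)|=|f^{(k)}(0)|\le\Xi^C\epsilon^\gamma(J/t_0)^k=\Xi^C\epsilon^{\gamma-3k/(2J)}\rho^k\le\Xi^C\epsilon^{\gamma/2}\rho^k .
$$

By (F3), the last bound holds for every unit $g$ after increasing $C$.

We now fix $C_*$ so large that this bound, together with (6), (10) and (11), gives

$$
|\Pi_k(g)|\le e^{-n}a_1\cdots a_k\qquad(|g|=1,\ k\le K), \tag{12}
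$$

$$
\mathbb E_0[(u-k)|x|^k]\le a_1\cdots a_k\qquad(k<K\text{ even}), \tag{13}
$$

$$
\mathbb E_Q\big[\langle x\rangle\mathbf 1_{\{|x|>R\}}\big]\le e^{-n}. \tag{14}
$$

The right-hand sides no longer involve $M$ or $\delta$.

**Step 4: moments of $Q_0$.** Let $\mu_k=\mathbb E_0|x|^k$, and let $2\le k<K$ be even. We have $u\ge2k$ on $\{|x|\ge b_{k-1}\}$, so $u-k\ge k-(2k+C)\mathbf 1_{\{|x|<b_{k-1}\}}$. By (13),

$$
\mu_k\le C\,b_{k-1}b_k\,\mu_{k-2}+b_1\cdots b_k .
$$

Induction from $\mu_0\le1$ gives $\mu_k\le C^kb_1\cdots b_k$.

For $0\le k\le K'$, apply this bound to whichever of $k+m$ and $k+m+1$ is even. With a sufficiently large constant $C_1\ge1$, we obtain

$$
(k+1)\,\mathbb E_0\langle x\rangle^{k+m}\le C\,d_1\cdots d_k,\qquad d_j:=C_1b_{j+m+1}. \tag{15}
$$

In particular, $\mathbb E_0\langle x\rangle^{m+3}\le C$.

**Step 5: smallness on a ball.** Let $g$ be any unit vector and let $f(t)=\Psi_0(tg)$. By (15), there is $C_2\ge1$ such that $|f^{(k)}|\le C_2A\,d_1\cdots d_k$ on $[0,A]$ for $k\le K'$. By (12), Lemma 4 applies to $f/(C_2A)$, with $K'$ in place of $K$.

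Monotonicity of $(a_j)$ gives $A_{K'}\ge(K'/N)A_N\ge cA$. Therefore, for large $n_0$,

$$
S:=\sum_{j\le K'}\frac1{d_j}\ge cA_{K'}-C\ge cA .
$$

Take $l=\lfloor S/2\rfloor$. Since $d_j\ge1$, we have $\sum_{l<j\le K'}1/d_j\ge S/2$. Lemma 4 yields

$$
|\Psi_0(\omega)|\le CAe^{-cA}\qquad\text{for }|\omega|\le T:=cA, \tag{16}
$$

and we may assume $T\ge1$.

**Step 6: from frequencies to $W_1$.** Fix a Schwartz probability density $\kappa$ with spectrum in the unit ball. Put $\kappa_T(x)=T^D\kappa(Tx)$ and

$$
q_T=\kappa_T*Q_0,\qquad G=\kappa_T*(sQ_0)-\nabla q_T .
$$

Then $\hat G(\omega)=\hat\kappa(\omega/T)\Psi_0(\omega)$, so (16) gives $\|G\|_\infty\le CT^DAe^{-cA}$. The bound on $\mathbb E_0\langle x\rangle^{m+3}$ gives $\int\langle x\rangle^3|G|\le CT$. Splitting the integral at $|x|=T^2$, we obtain

$$
\int\langle x\rangle^2|G|\le CT^{3D+4}Ae^{-cA}+C/T\le C/T .
$$

Assumption 3 gives $|s(x)-s(z)|\le C|x-z|\langle x-z\rangle^m\langle z\rangle^m$. Hence

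$$
\int\langle x\rangle^2\big|sq_T-\kappa_T*(sQ_0)\big|\le\frac CT\,\mathbb E_0\langle z\rangle^{m+2}\le\frac CT .
$$

For $w=q_T/p$ we have $p\nabla w=\nabla q_T-sq_T$. The last two bounds give $\int\langle x\rangle^2|\nabla w|\,p\le C/T$. By Lemma 2,

$$
\int\langle x\rangle|q_T-\bar wp|\le C/T .
$$

Comparing total masses and using (14) gives $|\bar w-1|\le C/T$.

Finally, let $f$ be 1-Lipschitz with $f(0)=0$. Passing successively through $Q$, $Q_0$, $q_T$, $\bar wp$ and $p$ changes the integral of $f$ by at most $C/T$ each time. Thus $W_1(Q,P)\le C/A$. ∎

### C.2 Proof of Corollary 2.1

(a) Pass to a subsequence on which $W_1(Q_l,P)>C/A_n$ for one fixed $n\ge n_0$. For each $\delta$, Theorem 2 gives $\eta>0$ such that $\Pr[SK_{r,g}(Q_l)\le\eta]\le\delta$ along this subsequence. By Fatou's lemma, $\Pr[SK_{r,g}(Q_l)\to0]\le\delta$. Let $\delta\to0$.

(b) The new discrepancy is $SK_{r,g}(Q)+(r\cdot\Pi_\ell(g))^2$, where $\Pi_\ell$ is computed under $Q$. Suppose it is at most $\min\{1,\lambda(A_n)\}\delta^{C'n}$ with probability greater than $\delta$.

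As in Lemma 3, $|\Pi_\ell(g)|\le C\delta^{C'n/2-1}$ on a set of measure at least $\delta/2$. For large $C'$, (F3) gives $|\Pi_\ell|\le1$ on the sphere. Identity (6) and inequality (4), with $k=\ell-1$, then give $\mathbb E_Q|x|^{\ell-1}\le C$. Hence $M\le C$. After increasing $C'$, Theorem 2 gives $W_1(Q,P)\le C/A_n$. The argument for (a) now applies without a uniform moment bound. ∎

## D Theory related to optimality

Suppose $\mathbb E_P|s|<\infty$ and $q=p+\Delta$ is the density of an alternative. By Lemma 1,

$$
\Psi_Q(\omega)=\widehat{s\Delta}(\omega)+i\omega\hat\Delta(\omega). \tag{17}
$$

For $g\in\mathcal G_\tau$, the line $\mathbb Rg$ stays at distance at least $\tau T$ from the points $\pm Te_1$. We therefore seek perturbations for which both $\Delta$ and $s\Delta$ have spectrum near these two points.

### D.1 Proof of Proposition 1

Let $\psi\ne0$ be a real, even Schwartz function with spectrum in the unit ball. For $T>1/\tau$, put

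$$
\Delta(x)=\eta\,\langle x\rangle^2\psi(x)\sin(Tx_1).
$$

This is a nonzero, odd Schwartz function. For small $\eta>0$, the function $q=p+\Delta$ is thus a density between $p/2$ and $3p/2$, and its score is bounded.

Since $s=-(\nu+D)x/\langle x\rangle^2$, both $\Delta$ and $s\Delta$ are polynomial multiples of $\psi(x)\sin(Tx_1)$. Their spectra lie in the unit balls around $\pm Te_1$. The claim follows from (17) and (1). ∎

### D.2 Proofs of Theorems 3(a) and 1(b)

**The target.** In both statements $a_j\to\infty$. Define

$$
t_k(x)=\frac{|x|^{2k}}{(a_1\cdots a_k)^2},\qquad B_n=\sum_{k=0}^nt_k,\qquad B=\sum_{k=0}^\infty t_k,\qquad p=\frac1{ZB},
$$

where $Z=\int1/B<\infty$. This density is smooth.

Let $Y$ be a random integer with $\Pr[Y=k]=t_k(x)/B(x)$. Then $-x\cdot s(x)=2\mathbb EY$. If $|x|\ge a_j$, then $t_0\le\dots\le t_j$, so $\mathbb EY\ge j/2$. Hence $(a_j)$ are drift radii for $p$.

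Let $N(x)=\#\{j:a_j\le2|x|\}$. For $k\ge N(x)$ we have $t_{k+1}\le t_k/4$. Thus, for $|x|\ge1$,

$$
|s|=\frac{2\mathbb EY}{|x|}\le\frac{C(1+N(x))}{|x|},\qquad\|\nabla s\|\le\frac{C\,\mathbb EY^2}{|x|^2}\le\frac{C(1+N(x))^2}{|x|^2}.
$$

If $a_j\ge cj^\beta$, this proves Assumption 3. If $A_\infty<\infty$, then $N(x)\le2A_\infty|x|$ and the score is bounded.

**A band-limited envelope.** Write $\operatorname{sinc}y=\sin y/y$ and let

$$
\zeta(x)=\prod_{l=1}^D\operatorname{sinc}(16\sqrt D\,x_l).
$$

Then $|\zeta(x)|\le\min\{1,1/(16|x|)\}$, and the spectrum of $\zeta$ lies in the ball of radius $16D$.

Consider independent trials in which trials $2i-1$ and $2i$ succeed with probability $z_i=\zeta(x/a_i)^2$. Let $\psi_n(x)$ be the probability that, for every $i\le n$, at least $i$ of the first $2i$ trials succeed. The function $\psi_n$ is even, takes values in $[0,1]$, and has three further properties.

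1. *Its spectrum lies in the ball of radius $64DA_n$.* Indeed, $\psi_n$ is a polynomial in $z_1,\dots,z_n$ of degree at most two in each variable.
2. *It satisfies $\psi_nt_k\le64^{-k}$ for $0\le k\le n$.* On the defining event, there are at most $4^k$ choices for the positions of the first $k$ successes. The $i$th position is at most $2i$, so its success probability is at most $a_i^2/(256|x|^2)$.
3. *It satisfies $\psi_n\ge1/2$ on $\{|x|\le c_0\}$, where $c_0\le1/4$ depends only on $D$.* Choose $c_0$ so that $\zeta^2\ge7/8$ on this ball. The defining event then fails with probability at most $\sum_{i\ge1}4^i8^{-i-1}=1/8$.

By property 2, the integrals $\int\psi_n$ are bounded uniformly for $n\ge D$.

**Proof of Theorem 3(a).** Let $\chi$ be a smooth radial cutoff with values in $[0,1]$, equal to $1$ for $|x|\le a_n/4$ and to $0$ for $|x|\ge a_n/2$.

If $k>n$ and $|x|\le a_n/2$, then $t_k\le4^{n-k}t_n$. If $k\le n$ and $|x|\ge a_n/4$, then $t_k\le16^{n-k}t_n$. In both cases, property 2 gives $\psi_nt_k\le4^{-n-k}$.

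For the gradients, $|\nabla t_k|\le8kt_k$ when $|x|\ge1/4$. When $|x|<1/4$, we have $\chi=1$ and $|\nabla t_k|\le8k\,16^{-k}$. Summing over $k$ gives

$$
\psi_n\big(|\chi B-B_n|+|\chi\nabla B-\nabla B_n|\big)\le C4^{-n}. \tag{18}
$$

The same estimates show that $\psi_n(B_n+|\nabla B_n|)\le C$ everywhere, and that $\psi_nB\le2$ on the support of $\chi$.

Set $T=\max\{a_1,200D/\tau\}A_n\ge1$ and

$$
\Delta=\frac{\chi B\,\psi_n^3\sin(Tx_1)}{8Z},\qquad\text{so that}\qquad s\Delta=-\frac{\chi\nabla B\,\psi_n^3\sin(Tx_1)}{8Z}. \tag{19}
$$

The function $\Delta$ is odd and $|\Delta|\le p/2$, so $q_n=p+\Delta$ is a density. Testing against $\sin(Tx_1)/T$ and using property 3 gives

$$
W_1(Q_n,P)\ge\frac cT\int_{|x|\le c_0}\sin^2(Tx_1)\,dx\ge\frac{c_\tau}{A_n}.
$$

Now replace $\chi B$ and $\chi\nabla B$ in (19) by the polynomials $B_n$ and $\nabla B_n$. By (18), each of the two functions changes by at most $C4^{-n}\int\psi_n^2\le C4^{-n}$ in $L^1$. The new functions have spectra in the balls of radius $192DA_n<\tau T$ around $\pm Te_1$. By (17),

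$$
|\Psi_{Q_n}(tg)|\le C(1+|t|)4^{-n}\qquad(g\in\mathcal G_\tau,\ t\in\mathbb R).
$$

Formula (1) finishes the proof. ∎

**Proof of Theorem 1(b).** Here $A_\infty<\infty$. The functions $\psi_n$ decrease to a limit $\psi$. The convergence holds in $L^1$ by domination, and uniformly because the spectra lie in a common ball. Thus $\psi$ has spectrum in the ball of radius $64DA_\infty$, and it is smooth with bounded gradient. It also satisfies $B\psi\le2$, and $\psi\ge1/2$ near the origin.

Define $\Delta$ by (19), with $\chi=1$, with $\psi$ in place of $\psi_n$, and with $T=200DA_\infty/\tau$. Then $q=p+\Delta$ is a smooth density different from $p$, and it lies between $p/2$ and $3p/2$. The bounds $|\nabla B|\le CB$ and $\psi\le\min\{1,2/B\}$ give $|\nabla\Delta|\le C_\tau/B$. So $q$ has bounded score.

By dominated convergence, $B\psi^3$ and $\psi^3\nabla B$ are the $L^1$ limits of $B_n\psi^3$ and $\psi^3\nabla B_n$. Their spectra therefore lie in the ball of radius $192DA_\infty<\tau T$. By (17), $\Psi_Q$ vanishes on $\mathbb Rg$ for every $g\in\mathcal G_\tau$, and (1) gives the claim. ∎

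### D.3 Proof of Theorem 3(b)

Let $\mu$ be the $n$-point Gauss–Hermite quadrature measure for $\mathcal N(0,1)$. It matches the Gaussian moments up to order $2n-1$. Put $Q_n=\mu\otimes\mathcal N(0,I_{D-1})$. For $n\ge3$, its fourth moments are those of $P$.

The nodes of $\mu$ are the zeros of a solution of $f''+(n+\frac12-\frac{y^2}4)f=0$. By Sturm comparison, they are at least $\pi/\sqrt{n+1/2}$ apart. Testing against the distance from $x_1$ to the set of nodes gives $W_1(Q_n,P)\ge c/\sqrt n$.

Independence of the coordinates gives

$$
\Psi_{Q_n}(\omega)=\varphi(\omega_1)\,e^{-(\omega_2^2+\dots+\omega_D^2)/2}\,e_1,\qquad\varphi(v)=\int(-y+iv)e^{ivy}\,\mu(dy).
$$

Moment matching gives $\varphi^{(k)}(0)=0$ for $k<n$. Since $n+2\le2n-1$, it also gives $|\varphi^{(n)}(v)|\le(1+|v|)(Cn)^{n/2}$. By Taylor's formula, for unit $g$ with $|g_1|\le1/2$,

$$
|\Psi_{Q_n}(tg)|\le(1+|t|)\Big(\frac{C|g_1||t|}{\sqrt n}\Big)^ne^{-3t^2/8}\le(1+|t|)(C|g_1|)^n .
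$$

By (1), $SK_{r,g}(Q_n)\le(C|g_1|)^{2n}$ for these directions. Finally, $\Pr[|g_1|\le2\delta]\ge\frac2\pi\arcsin(2\delta)>\delta$ for $0<\delta\le1/4$. ∎
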